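# Tally: Optimal Local Constraints for Chance Constrained MDPs with Risk Bounding Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constrained MDP with a risk bounding function asks for the most rewarding policy whose probability of failure is at most a concave function of its expected reward. Ayton and Williams (2018) gave a condition on individual state histories that implies this bound, with no guarantee on reward. We obtain their conclusion from a strictly weaker condition, and show that no valid condition on the risks and rewards of one history is weaker still. Even this condition can forfeit all of the reward. We therefore let each of $m$ simulated histories pass its unused allowance to the next. The resulting randomized policy meets the risk bound exactly for every $m$. Its reward is within $18\kappa G/\sqrt m$ of the optimum, where $G$ bounds the reward and $\kappa$ is set by the slack of a baseline policy. In the worst case, no valid condition on $m$ histories improves this by more than a universal constant. For a constant risk bound with risk-free actions $\kappa=1$, so the bound does not depend on the risk level, the horizon or the number of states. Finally, we give a sampling algorithm that stays feasible however inaccurate its search is.

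## 1. Introduction

An agent planning under uncertainty must often limit its probability of catastrophic failure. Chance constrained Markov decision processes (CCMDPs) express this requirement. They are difficult for tree search, because risk spent on one branch of a policy is unavailable on the others.

Ayton and Williams (2018) removed this coupling in their planner Vulcan. They allowed the risk bound to be a concave nondecreasing function of expected reward, and proved that it holds whenever every reachable state history passes a local test. They measured the reward lost to the test experimentally. Their theorem leaves open whether the test is the best of its kind, and whether local constraints can guarantee a near-optimal reward.

In this paper we answer both questions. Theorem 1 weakens the hypothesis of their theorem and extends it to $m$ histories linked by two numbers. Theorem 2 identifies the weakest valid test for each $m$. For $m=1$ these results apply to deterministic policies, as the original does. Theorems 3 and 5 show that the worst-case price of examining only $m$ histories is

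$$\Theta\big(G\min\{1,\kappa/\sqrt m\}\big).$$

Theorem 4 attains this rate with a number of model evaluations that is independent of the state space.

For $m>1$ our policy is randomized, and its risk and reward are averaged over the planner's own randomness. Proposition 1 shows that approximating even the best deterministic policy is NP-hard.

## 2. Motivating Scenario

Consider a rover whose mission may fail with probability at most $\delta$. It surveys a crater rim at no risk, and finds a valuable deposit half of the time. Collecting the deposit earns reward 1 and carries risk $2\delta$.

Collecting whenever possible has risk $\delta$ and reward $1/2$. However, a test that sees only the history with the deposit cannot rule out a world in which the deposit is always present. It must reject that history, and the rover earns nothing.

Now let the planner simulate several missions first. Each empty survey leaves $\delta$ unspent, which can pay for a collection in a later simulation. If the real mission takes a random place in this sequence, its expected risk is the average risk of the sequence. The planner can control that average without estimating any probability.

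## 3. Problem Statement

We use the model $\langle\mathcal S,\mathcal C,\mathcal A,T,R,\gamma,s_0,n,\Delta\rangle$ of Ayton and Williams, where:

- $\mathcal S$ and $\mathcal A$ are finite sets of states and actions.
- $\mathcal C\subseteq\mathcal S$ contains the safe states, including the initial state $s_0$. Leaving $\mathcal C$ is a failure and ends the mission.
- $T$ is the transition function and $R\ge0$ is the reward function.
- $\gamma\in[0,1]$ is the discount factor and $n$ is the horizon.
- $\Delta:[0,\infty)\to[0,1]$ is concave and nondecreasing.

We restrict the domain of $\Delta$ because a concave map from all of $\mathbb R$ to $[0,1]$ is constant. For constant $\Delta$, the signs of the rewards play no role in Theorem 1.

Let $r(s,a)<1$ be the immediate probability of failure, and let $\rho(s,a)$ be the expected immediate reward. A history $h=(s_0,a_0,\dots,s_n)$ is *safe* if all of its states are safe. Its prefix up to $s_t$ is $h_{0:t}$.

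A deterministic policy $\pi$ maps prefixes to actions. We write $V(\pi)$ for its expected discounted reward and $er(\pi)$ for its probability of failure. A *mixture* is a random deterministic policy, with $V$ and $er$ defined by averaging. Every randomized policy is a mixture, since its random choices can be drawn in advance. A policy is *feasible* if

$$er(\pi)\le\Delta(V(\pi)).\tag{1}$$

Our benchmark $V^*$ is the supremum of $V$ over all feasible mixtures.

Along a safe history, put $r_t=r(s_t,a_t)$, $\rho_t=\rho(s_t,a_t)$ and $q_t=\prod_{i<t}(1-r_i)$. Let $f\ge0$ be a function of completed histories, including those that end in failure, with

$$\mathbb E_\pi[f]\le V(\pi)\tag{2}$$

for the policies under consideration. Theorem 1 of Ayton and Williams states that $\pi$ is feasible if every reachable safe history satisfies

$$ser(h):=\frac{1-q_n}{q_n}\le\Delta(f(h)).\tag{3}$$

## 4. Overview of Approach

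Our first step is to write both risk and reward as expectations over safe histories under one common distribution. This removes the denominator in (3) and gives the best constraint on a single history.

Our second step is to keep two credits, one for unspent risk and one for reward that has not yet been used to justify risk. Each simulated history may draw on them. Feasibility follows as long as neither becomes negative.

Our third step is to price the credits by an exponential potential, which turns each round into an ordinary planning problem. The main difficulty is that one history can carry far more risk than the bound allows on average. We overcome this by trimming the optimal policy so that its second moment of risk is controlled by the current price.

## 5. Related Work

### 5.1 Constrained MDPs and Chance Constrained MDPs

When the model can be enumerated and the bound is constant, linear programming finds an optimal randomized policy (Altman, 1999). Finding an optimal deterministic policy is NP-hard (Feinberg, 2000), but admits a fully polynomial approximation scheme (McMahan, 2024).

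With a generative model, Vaswani, Yang and Szepesvári (2022) obtain feasibility with high probability, as do Lu and Yi (2026) for chance constraints on cumulative cost. Their sample sizes grow with $|\mathcal S||\mathcal A|$. We assume, as Vulcan does, that $r$ and $\rho$ can be evaluated at visited states, so our bounds are not directly comparable with theirs.

### 5.2 Application of Tree Search to Constrained MDPs

The closest work is that of Ayton and Williams (2018), continued for adaptive sampling by Ayton, Williams and Camilli (2019). When stopped early, Vulcan certifies only the explored part of its policy. The anytime guarantee of Zhitnikov and Indelman (2024) likewise concerns the expanded tree. Threshold UCT (Kurečka et al., 2024) violates a constant bound by at most $\varepsilon$ after sufficiently many iterations. Our guarantee allows no violation, covers unexplored outcomes, and holds at every search budget.

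### 5.3 Online Resource Allocation

Several of our tools come from this area. Returning a random iterate is the online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004). Our potential and auxiliary variable follow the drift-plus-penalty method (Neely, 2010). Agrawal and Devanur (2014) treat convex constraints on averages, and Kumar and Kleinberg (2022) treat replenishable budgets. Feng, Padmanabhan and Wang (2023) satisfy a linear return-on-spend constraint exactly, using exponential prices and slack accumulated in advance. They also exploit the fact that a best response to a high price cannot overspend by much.

The worst-case bounds for bandits with knapsacks (Badanidiyuru, Kleinberg and Slivkins, 2013) measure the budget in units of the largest possible consumption. With risk bound $\delta$, this corresponds to a loss of order $G/\sqrt{m\delta}$. When risk-free actions exist, Theorem 3 removes the dependence on $\delta$.

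## 6. Local Constraints with Credits

### 6.1 Definition of Path Risk

A *rollout* of $\pi$ follows $\pi$, but conditions each transition separately on being safe. It uses the kernel

$$\bar T(s,a,s')=\frac{T(s,a,s')}{1-r(s,a)},\qquad s'\in\mathcal C.$$

The possible rollouts are exactly the reachable safe histories. We write $\bar{\mathbb E}_\pi$ for expectation over a rollout.

The *path risk* of a safe history is

$$c(h)=1-q_n=\sum_{t<n}q_tr_t.$$

We also average $f$ over $h$ and the failures that branch from it:

$$\bar f(h)=q_nf(h)+\sum_{t<n}q_t\sum_{s\notin\mathcal C}T(s_t,a_t,s)\,f(h_{0:t},a_t,s).$$

This is the survival weighting familiar from Monte Carlo particle transport.

### 6.2 Local Constraint and Proof

Given a risk credit $L\ge0$ and a reward credit $U\ge0$, our constraint on a safe history is

$$c(h)\le L+\Delta\big(\bar f(h)+U\big).\tag{4}$$

A *claim* for $h$ is a number $x\ge0$ for which both updated credits

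$$L'=L+\Delta(x)-c(h),\qquad U'=U+\bar f(h)-x\tag{5}$$

are nonnegative. Since $\Delta$ is nondecreasing, a claim exists exactly when (4) holds.

A *scheme* of length $m$ proceeds in rounds. In round $k$ it selects a deterministic policy $\pi_k$, using the earlier rounds and private randomness, and then draws a fresh rollout $H_k$ of $\pi_k$. Its output $\hat\pi$ is the mixture $\pi_K$, where $K$ is independent and uniform on $\{1,\dots,m\}$.

**Theorem 1.** *Let $f\ge0$ satisfy (2).*

*(a) Suppose a scheme starts with $L=U=0$, always selects a policy whose reachable safe histories satisfy (4) for the current credits, and updates the credits by any claim for $H_k$. Then*
$$er(\hat\pi)\le\Delta(V(\hat\pi)).$$
*In particular, a deterministic policy is feasible if $c(h)\le\Delta(\bar f(h))$ on all of its reachable safe histories.*

*(b) Condition (3) implies (4) for all $L,U\ge0$. The converse fails even for $L=U=0$.*

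The proof uses two lemmas. The first extends the change of measure implicit in Lemmas 1 and 2 of Ayton and Williams.

**Lemma 1.** *For every policy, $\bar{\mathbb E}_\pi[\bar f]=\mathbb E_\pi[f]$ and $\bar{\mathbb E}_\pi[c]=er(\pi)$.*

*Proof.* The true probability of a safe prefix $h_{0:t}$ is $q_t$ times its rollout probability. Hence the first term of $\bar f$ has as its rollout expectation the contribution of safe histories to $\mathbb E_\pi[f]$. Likewise, the term with index $t$ gives the contribution of histories that fail at action $t$. Adding these proves the first identity. For the second, take $f$ to be the indicator of failure, so that $\bar f=c$. ∎

**Lemma 2.** *The output of a scheme is feasible if, with probability one,*

$$\frac1m\sum_{k=1}^mc(H_k)\le\Delta\Big(\frac1m\sum_{k=1}^m\bar f(H_k)\Big).\tag{6}$$

*Proof.* Let $X$ and $Y$ be the averages of $c(H_k)$ and $\bar f(H_k)$. Applying Lemma 1 conditionally on each $\pi_k$ gives $\mathbb E X=er(\hat\pi)$ and, by (2), $\mathbb EY\le V(\hat\pi)$. Jensen's inequality and monotonicity give

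$$er(\hat\pi)\le\mathbb E\,\Delta(Y)\le\Delta(\mathbb EY)\le\Delta(V(\hat\pi)).\qquad∎$$

*Proof of Theorem 1.* (a) Let $x_k$ be the claim in round $k$. The final credits are nonnegative, so $\sum_kc(H_k)\le\sum_k\Delta(x_k)$ and $\sum_kx_k\le\sum_k\bar f(H_k)$. Concavity and monotonicity of $\Delta$ now give (6), and Lemma 2 applies. The last assertion is the case $m=1$.

(b) Concavity and $\Delta(0)\ge0$ give $q\Delta(y)\le\Delta(qy)$ for $q\in[0,1]$. Under (3),

$$c(h)=q_n\,ser(h)\le q_n\Delta(f(h))\le\Delta(q_nf(h))\le\Delta(\bar f(h)).$$

For the converse, take $\Delta\equiv\delta\in(0,1)$ and a single action of risk $\delta$. It satisfies (4), and it violates (3) for every $f$. ∎

### 6.3 Optimality of the Constraint

From now on, $f$ is the function recommended by Ayton and Williams, namely the sum of $\gamma^t\rho_t$ over the actions taken. It satisfies (2) with equality. The term $\gamma^t\rho_t$ has total weight $q_n+\sum_{j\ge t}q_jr_j=q_t$ in $\bar f$, so $\bar f$ equals

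$$v(h):=\sum_{t<n}\gamma^tq_t\rho_t.$$

Fix $n$, $\gamma$ and $\Delta$. The *profile* of a safe history is the sequence $(r_t,\rho_t)_{t<n}$. A *test of order $m$* is any set of $m$-tuples of profiles. A scheme *passes* the test if the profiles of its rollouts belong to this set with probability one. The test is *valid* if, in every CCMDP, every scheme that passes it has a feasible output. For example, (3) is a valid test of order one.

**Theorem 2.** *A test of order $m$ is valid if and only if each of its tuples satisfies (6) with $\bar f=v$. In particular, $c(h)\le\Delta(v(h))$ is the weakest valid test of order one.*

*Proof.* Sufficiency is Lemma 2. For necessity, take a tuple in the test. Build a CCMDP with $m$ initial actions, where action $k$ starts a chain of $n$ steps with no further choices. Step $t$ of this chain has the risk $r_t$ of the $k$th profile and a single safe successor, and it pays that profile's $\rho_t$ on either outcome.

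The scheme that takes action $k$ in round $k$ passes the test. The risk and reward of its output are the two averages in (6), so validity forces (6). ∎

## 7. TallyFS: A Forward Search Based Algorithm

We now choose the policies and claims so as to approach $V^*$. Assume that $\Delta$ is continuous, which restricts it only at zero. The algorithm takes three inputs.

- A bound $G>0$ with $v(h)\le G$ for all safe histories.
- A deterministic *baseline* $\pi_0$ whose reachable safe histories satisfy $c\le\Delta(v)$, and a number $\zeta$ with $0<\zeta\le\bar{\mathbb E}_{\pi_0}[\Delta(v)-c]$.
- A risk scale $D$. If every safe state has a risk-free action, then $D=\Delta(G)$. Otherwise $D$ is any upper bound on $\Delta(G)$ and on all path risks, such as 1.

Put $\kappa=D/\zeta\ge1$. Any policy certified by (3) is a baseline, provided $c<\Delta(v)$ on at least one of its histories. If $\Delta\equiv\delta>0$ and risk-free actions exist, always taking them gives $\zeta=\delta$ and $\kappa=1$.

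Define the potential

$$\Phi(L,U)=\kappa G\sqrt m\,\Big(3e^{-L/(D\sqrt m)}+2e^{-U/(G\sqrt m)}\Big).$$

The *score* of a safe history is

$$F(h)=v(h)+\Phi(L,U)-\min_x\Phi(L',U'),\tag{7}$$

where $x$ ranges over the claims for $h$, which form a compact interval. If (4) fails, we set $F(h)=-\infty$.

**Algorithm 1 (TallyFS).**

1. Set $L=U=0$.
2. For $k=1,\dots,m$:
   - Set $J(h_{0:n})=F(h)$ and back up $J(h_{0:t})=\max_a\sum_{s'}\bar T(s_t,a,s')J(h_{0:t},a,s')$, summing over reachable safe successors.
   - Let $\pi_k$ take the maximizing actions.
   - Draw a rollout $H_k$ and update the credits by the minimizing claim in (7).
3. Return $\pi_K$ for a uniformly random $K$.

**Theorem 3.** *For every $m\ge1$, the output of TallyFS is feasible and*
$$V(\hat\pi)\ge V^*-\frac{18\,\kappa G}{\sqrt m}.$$

In the rest of this section and in the next, except in theorem statements, we measure reward in units of $G$ and risk in units of $D$. We put $W=\sqrt m$. Thus $0\le v\le1$, $\Delta\le1$ on $[0,1]$, and $\zeta=1/\kappa$. The path risk is $c=\sum_tc_t$ with $c_t=q_tr_t/D$, and it can be much larger than one.

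We again need two lemmas. The first controls large path risks. Its second moment step is the classical energy inequality for increasing processes (Dellacherie and Meyer, 1982), applied after a suitable stopping rule.

**Lemma 3.** *Suppose every safe state has a risk-free action, and let $\beta,\lambda>0$. For every deterministic $\pi$ there is a deterministic $\pi'$ with $c\le W$ on all of its rollouts and*

$$\bar{\mathbb E}_{\pi'}\Big[\beta v-\lambda c-\frac{\lambda c^2}W\Big]\ge\bar{\mathbb E}_\pi[\beta v-\lambda c]-\frac{3\beta}W\,\bar{\mathbb E}_\pi[c].$$

*Proof.* Say that a policy *retreats at $t$* if it takes only risk-free actions from step $t$ on.

Let $\pi^\circ$ follow $\pi$, but retreat at the first $t$ where the action of $\pi$ would give $c_0+\dots+c_t>W$. Couple the two rollouts until the retreat. The path risk of $\pi^\circ$ is at most $W$, and at most that of $\pi$. Its reward is smaller by at most one, and only if the rollout of $\pi$ has $c>W$. By Markov's inequality,

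$$\bar{\mathbb E}_{\pi^\circ}[\beta v-\lambda c]\ge\bar{\mathbb E}_\pi[\beta v-\lambda c]-\frac\beta W\,\bar{\mathbb E}_\pi[c].\tag{8}$$

Next let $y_t=\bar{\mathbb E}_{\pi^\circ}[\sum_{j\ge t}c_j\mid h_{0:t}]$. Let $\tau$ be the first $t$ with $y_t>\beta/\lambda$, or $n$ if there is none. Let $\pi'$ follow $\pi^\circ$ and retreat at $\tau$. It also has $c\le W$.

Given a prefix with $\tau<n$, the continuation of $\pi^\circ$ contributes at most $\beta-\lambda y_\tau<0$ to the expectation of $\beta v-\lambda c$. Retreating contributes at least zero. Hence

$$\bar{\mathbb E}_{\pi'}[\beta v-\lambda c]\ge\bar{\mathbb E}_{\pi^\circ}[\beta v-\lambda c].\tag{9}$$

The path risk of $\pi'$ is distributed as $\sum_{t<\tau}c_t$ under $\pi^\circ$. Both $c_t$ and the event $\{t<\tau\}$ are determined by $h_{0:t}$. Therefore

$$\bar{\mathbb E}_{\pi'}[c^2]\le2\,\bar{\mathbb E}_{\pi^\circ}\Big[\sum_{t<\tau}c_t\sum_{j\ge t}c_j\Big]=2\,\bar{\mathbb E}_{\pi^\circ}\Big[\sum_{t<\tau}c_ty_t\Big]\le\frac{2\beta}\lambda\,\bar{\mathbb E}_\pi[c].$$

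Multiplying by $\lambda/W$ and combining with (8) and (9) proves the lemma. ∎

Let $\Pi(L)=\{\pi_0\}$ if $L\le W$. If $L>W$, let $\Pi(L)$ contain all deterministic policies with $c\le W$ on every rollout. In both cases every member satisfies (4). The baseline is always a member, since it has $c\le\Delta(v)\le1$.

**Lemma 4.** *Let $W\ge11$. For all $L,U\ge0$, some $\pi\in\Pi(L)$ has $\bar{\mathbb E}_\pi[F]\ge V^*-13\kappa/W$.*

*Proof.* Define the prices $\lambda=3\kappa e^{-L/W}$ and $\mu=2\kappa e^{-U/W}$. For a claim $x$, put $d=\Delta(x)-c$ and $d'=v-x$. Then

$$\Phi(L,U)-\Phi(L',U')=W\lambda(1-e^{-d/W})+W\mu(1-e^{-d'/W}).$$

Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, every claim with $d,d'\ge-W$ gives

$$F\ge v+\lambda\Big(d-\frac{d^2}W\Big)+\mu\Big(d'-\frac{d'^2}W\Big).\tag{10}$$

*Case 1: $\lambda\ge1.1\kappa V^*$.* This includes every $L\le W$, because $3/e>1.1$ and $V^*\le1$. Use $\pi_0$ with the claim $x=v(h)$. Then $d'=0$ and $0\le d\le1$, so (10) gives

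$$\bar{\mathbb E}_{\pi_0}[F]\ge\lambda\Big(1-\frac1W\Big)\zeta\ge\frac{10\lambda}{11\kappa}\ge V^*.$$

*Case 2: $\lambda<1.1\kappa V^*$.* Now $L>W$. The feasible pairs $(V,er)$ form a nonempty compact set, so an optimal mixture $\pi^*$ exists. Put $c^*=\bar{\mathbb E}_{\pi^*}[c]\le\Delta(V^*)\le1$ and $\beta=1+\mu\le3\kappa$.

There is a mixture $\pi'$ of members of $\Pi(L)$ with

$$\bar{\mathbb E}_{\pi'}\Big[\beta v-\lambda c-\frac{\lambda c^2}W\Big]\ge\beta V^*-\lambda c^*-\frac{9\kappa}W.\tag{11}$$

If risk-free actions exist, apply Lemma 3 to each component of $\pi^*$. Otherwise $c\le1$ on all histories, and $\pi'=\pi^*$ works because $\lambda<1.1\kappa$.

Take $x=V^*$ if $U\ge1$, and $x=0$ otherwise. This is a claim for every rollout of $\pi'$, since $c\le W<L$ and $x\le U$. Moreover $d\ge-W$, $d^2\le1+c^2$, $|d'|\le1$ and $\lambda+\mu\le4\kappa$. By (10) and (11),

$$\bar{\mathbb E}_{\pi'}[F]\ge V^*+\big[\mu(V^*-x)+\lambda(\Delta(x)-c^*)\big]-\frac{13\kappa}W.$$

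If $U\ge1$, the bracket is nonnegative because $c^*\le\Delta(V^*)$. If $U<1$, then $\mu\ge2\kappa e^{-1/11}>1.1\kappa$. Hence $\mu V^*\ge\lambda\ge\lambda c^*$, and the bracket is again nonnegative. Finally, some component of $\pi'$ scores at least as well as the mixture. ∎

*Proof of Theorem 3.* The baseline has a finite expected score, so the maximizer $\pi_k$ does too. Its reachable safe histories therefore satisfy (4), and Theorem 1 gives feasibility.

The reward bound is trivial if $W<11$, so let $W\ge11$. Write $F_k$ for the score in round $k$. The potential differences in $\sum_kF_k(H_k)$ telescope. Since $\Phi\ge0$ and $\Phi(0,0)=5\kappa W$,

$$V(\hat\pi)=\frac1m\sum_k\mathbb E\,v(H_k)\ge\frac1m\sum_k\mathbb E\,F_k(H_k)-\frac{5\kappa}W.\tag{12}$$

By Lemma 4, each $\mathbb E\,F_k(H_k)$ is at least $V^*-13\kappa/W$. ∎

## 8. Tally: A Sampling Based Algorithm

TallyFS enumerates every history, but its feasibility does not depend on the accuracy of its backups. We can therefore replace them by any online planner, such as UCT (Kocsis and Szepesvári, 2006).

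Call an action at $h_{0:t}$ *allowed* if it keeps $c_0+\dots+c_t\le W$. A prefix built from allowed actions always has an allowed action: either a risk-free action exists, or all path risks are at most $1\le W$.

**Algorithm 2 (Tally).**

1. Set $L=U=0$ and draw $K$ uniformly from $\{1,\dots,m\}$.
2. In each round, follow $\pi_0$ if $L\le W$. Otherwise, at each step, let the planner choose an allowed action, with $F$ as its terminal reward.
3. Simulate rounds $1,\dots,K-1$ as rollouts, updating the credits by the minimizing claims.
4. Execute round $K$ as the real mission. The planner is not told $K$.

One possible planner is sparse sampling of width $w$ (Kearns, Mansour and Ng, 2002). It sets $\hat J=F$ at depth $n$. At an earlier prefix, it draws $w$ independent successors from $\bar T$ for each allowed action $a$, and lets $\hat Q(a)$ be the mean of their recursively computed $\hat J$. It then sets $\hat J=\max_a\hat Q(a)$. At each step it builds a fresh tree and takes a maximizing action.

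**Theorem 4.** *For every planner and every fixed $m$, Tally is feasible. With sparse sampling of width $w=\lceil16n^2(n+1)^2m^2\ln(2|\mathcal A|)\rceil$, it also satisfies*
$$V(\hat\pi)\ge V^*-\frac{20\,\kappa G}{\sqrt m}.$$
*It then uses $O(mn(|\mathcal A|w)^n)$ samples from $\bar T$ and evaluations of $r$, $\rho$ and $\pi_0$, including those made during the mission.*

*Proof.* Once the planner's random choices are fixed, each round follows a member of $\Pi(L)$. Theorem 1 gives feasibility.

For the reward, we may assume $W\ge11$. Rounds with $L\le W$ attain the bound of Lemma 4, so consider a round with $L>W$. Let $J$ and $Q$ be the exact optimal values over allowed actions, so that $J(s_0)=\max_{\pi\in\Pi(L)}\bar{\mathbb E}_\pi[F]$.

Since $0\le\Phi\le5\kappa W$, all scores and estimates lie in $[-5\kappa W,1+5\kappa W]$, an interval of length at most $11\kappa W$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give, at every prefix,

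$$\mathbb E\max_a|\hat Q(a)-\mathbb E\hat Q(a)|\le\sigma:=11\kappa W\sqrt{\frac{\ln(2|\mathcal A|)}{2w}}\le\frac{2\kappa}{n(n+1)W}.$$

Let $e_t$ be the largest value of $\mathbb E\max_a|\hat Q(a)-Q(a)|$ at depth $t$, with $e_n=0$. Each successor has $\mathbb E|\hat J-J|\le e_{t+1}$, so $|\mathbb E\hat Q(a)-Q(a)|\le e_{t+1}$. Thus $e_t\le e_{t+1}+\sigma$, and $e_t\le(n-t)\sigma$.

The action $\hat a$ chosen at depth $t$ has $\mathbb E[J-Q(\hat a)]\le2e_t$. Summing along the rollout, the expected score is below $J(s_0)$ by at most $n(n+1)\sigma\le2\kappa/W$. Lemma 4 and (12) give the reward bound.

At most $mn$ trees are built, each with $O((|\mathcal A|w)^n)$ nodes. ∎

For $0<\varepsilon\le1/2$, a loss of $\varepsilon G$ therefore costs $(n|\mathcal A|\kappa/\varepsilon)^{O(n)}$ model evaluations. For a constant bound $\delta$ with risk-free actions, this depends on neither $|\mathcal S|$ nor $\delta$.

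## 9. Hard Instances

### 9.1 Suboptimality of Every Valid Test

**Theorem 5.** *Let $\kappa\ge1$ and $0<\delta\le1/(2\kappa+2)$, and put $\Delta(x)=\delta\,(1+(\kappa-1)\min\{x,1\})$. There is a CCMDP with horizon two, a risk-free action at every safe state, $G=1$, $\zeta=\delta$ and $D=\kappa\delta$, such that for every $m$, every scheme passing a valid test of order $m$ has*
$$V(\hat\pi)\le V^*-\frac1{42}\min\Big\{1,\frac\kappa{\sqrt m}\Big\}.$$

*Proof.* Take $\gamma=1$. Unspecified risks and rewards are zero, and the baseline never takes a risk. By Theorem 2, the scheme satisfies (6) with probability one.

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, with sum $Z$. Since $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{m/3}$.

*Case $\kappa\le3$.* The first step leads to two equally likely states. In one of them, the agent may take an action with reward 1 and risk $(\kappa+1)\delta$. Always doing so is feasible, so $V^*=1/2$.

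Let $\sigma_k=1$ when rollout $k$ reaches this state, and let $N$ count the rollouts that take the action. Inequality (6) reads

$$(\kappa+1)N\le m+(\kappa-1)N,$$

so $N\le m/2$. Also $N\le(m+Z)/2$. The loss is therefore

$$\frac12-\frac{\mathbb EN}m\ge\frac{\mathbb E|Z|}{4m}\ge\frac1{4\sqrt{3m}}\ge\frac\kappa{21\sqrt m}.$$

*Case $\kappa>3$.* At the first step the agent may stay, or may advance with risk $p=(\kappa+1)\delta/2$. A safe advance leads to two equally likely states, each with only a risk-free action. This action pays $1/(1-p)$ in one state and nothing in the other, so $v\in\{0,1\}$. Always advancing is feasible, and again $V^*=1/2$.

Let $I_k$ indicate an advance in round $k$, and let $\sigma_k=1$ mean that an advance would go unrewarded. Put $N=\sum_kI_k$, $S=\sum_kI_k\sigma_k$ and $b=\mathbb E[m-N]$. Since $I_k$ is chosen before $\sigma_k$ is drawn, $\mathbb ES=0$ and $\mathbb E(Z-S)^2=b$. The total of $v$ over the rollouts is $(N-S)/2$, so the loss is $b/(2m)$.

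Inequality (6) reduces to $m-N\ge(\kappa-1)S/2$. As $m-N\ge0$ too,

$$b\ge\frac{\kappa-1}2\,\mathbb E\max\{S,0\}=\frac{\kappa-1}4\,\mathbb E|S|\ge\frac{\kappa-1}4\Big(\sqrt{m/3}-\sqrt b\Big).$$

If $b>m/12$, the loss exceeds $1/24$. Otherwise $b\ge(\kappa-1)\sqrt{m/3}/8\ge\kappa\sqrt{m/3}/12$, and the loss is at least $\kappa/(42\sqrt m)$. ∎

The assumptions of Section 7 cannot simply be dropped.

- **Positive slack.** In the second instance, take $\Delta(x)=2p\min\{x,1\}$, so that no baseline has slack. Then (6) forces $S\le0$. Since $\mathbb ES=0$, we get $\mathbb EN=\mathbb ES^2=0$. No reward is earned for any $m$, although $V^*=1/2$.
- **Risk-free actions for $D=\Delta(G)$.** Take $\Delta\equiv\delta$. Let a risk-free advance pay 1 and lead with probability $2\delta$ to a forced action of risk $1/2$. Advancing is feasible, but (6) forbids it whenever $m<1/(2\delta)$.

### 9.2 Deterministic Policies

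**Proposition 1.** *It is NP-hard to decide whether the best feasible deterministic policy has reward $0$ or $G/2$, even with horizon two, risk-free actions and $\kappa=3$.*

*Proof.* We reduce from Partition (Karp, 1972), with weights $p_1,\dots,p_\ell$ normalized to sum to one. Let $\gamma=1$ and $\Delta(x)=\min\{1+4x,3\}/10$.

The agent may stay, with no risk or reward, or advance with risk $1/5$. A safe advance reaches state $j$ with probability $p_j$. There the agent may do nothing, or take reward $5/4$ at risk $1/4$. Thus $G=1$, $\zeta=1/10$ and $D=3/10$.

Suppose a deterministic policy advances, and takes the reward on states of total weight $x$. It has reward $x$ and risk $(2+2x)/10$. It is feasible exactly when $2+2x\le\min\{1+4x,3\}$, that is, when $x=1/2$. ∎

## 10. Conclusions

We replaced the local constraint of Ayton and Williams by a strictly weaker one, which is the weakest valid test on the risks and rewards of a single history. Carrying two credits across $m$ rollouts preserves exact feasibility and reduces the loss to $O(\kappa G/\sqrt m)$. This matches our lower bound for all valid tests in both $\kappa$ and $m$. Since feasibility does not rely on value estimates, any online planner can be used within the method.

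For $m>1$ the guarantee concerns the randomized policy as a whole, and need not hold for each realized $\pi_K$. The number of rounds must be fixed in advance, and the cost of sparse sampling is exponential in the horizon. We have not evaluated the algorithms experimentally.
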